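\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\e}{\mathrm{e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{\bf A short solution of the chiral random matrix model\\
with complex eigenvalues and Bessel weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The chiral model with complex eigenvalues of hep-th/0204246 is solved there
through an orthogonality relation for the Laguerre polynomials $L_k^a$ in the
plane. For the Gaussian weight of that paper and non-Hermiticity parameter
$0<\tau<1$, the relation holds only at $a=\pm\frac12$. It is known to hold for
general $a$ with a $K$-Bessel weight, which equals the Gaussian one at these
two values. We give a short proof of the corrected relation, norms included,
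for all real $a>-1$ and $0<\tau<1$. The weight is an average of circular
Gaussians centred on the positive axis, so that Taylor's formula and the
binomial theorem reduce the relation to the classical one on the half-line.
We then recover the correlation functions for the Bessel weight at finite $N$,
and at the origin for weak and strong non-Hermiticity. The strong limit is
also obtained for the original weight.
\end{abstract}

\section{Introduction}\label{intro}

Random matrix models with chiral symmetry describe the small eigenvalues of
the Dirac operator in Quantum Chromodynamics. For real eigenvalues the basic
example is the chiral Gaussian Unitary Ensemble (chGUE), which is solved by
Laguerre polynomials. A chemical potential moves the eigenvalues off the axis,
and one needs polynomials that are orthogonal with respect to an area measure.
Without chiral symmetry the Hermite polynomials have this property
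\cite{EM,PdF}. They give access both to strong non-Hermiticity and to the
weakly non-Hermitian regime of \cite{FKS}.

Akemann \cite{A} proposed a chiral counterpart, with an index $a>-1$ and a
non-Hermiticity parameter $\tau$. All correlation functions in that paper are
derived from one central result, eq.~(3.14) there:
\begin{equation}
\left\langle L_k^a\Big(\frac{Nz^2}{2\tau}\Big)\,
L_l^a\Big(\frac{Nz^{*2}}{2\tau}\Big)\right\rangle
=\delta_{kl}\,\frac{\Gamma(a+1+k)}{\Gamma(a+1)\,k!}\,\frac1{\tau^{2k}}\ .
\label{main}
\end{equation}
With the Gaussian weight of \cite{A} this statement is \emph{false} unless
$a=\pm\frac12$, so it cannot be proved as printed. The problem was pointed out
in \cite{A05,AB}. The correct weight contains a Bessel function $K_a$, and
Osborn \cite{O} derived it from a two-matrix model. The theorem we prove is
eq.~(\ref{main}) for that weight, for every real $a>-1$ and $0<\tau<1$, with
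the polynomials and norms unchanged. It contains the original statement in
both cases where the latter is true.

Several proofs are available. Karp \cite{K01,K06} found the relation for real
index in a different context. He sums the Laguerre kernel with the
Hardy--Hille formula, identifies the Hilbert space belonging to the resulting
$I$-Bessel kernel, and applies the theory of reproducing kernels. In
\cite{A05} the moments are evaluated in terms of hypergeometric functions.
For integer $a$ one may also use the averaged characteristic polynomial of the
two-matrix model \cite{ADOS}, once its eigenvalue distribution is known.
The elementary proof of Akemann and Bender \cite{AB} is the closest to ours.
They insert an integral representation of $K_a$ and two contour integrals for
the polynomials, evaluate the cases $a=0$ and $a=1$, and reach the other
positive integers by induction, using three recurrence relations and a
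telescoping sum. A generating function computation for $a=0$ is also given in
\cite{AE}.

From \cite{AB} we take the idea of writing $K_a$ as an integral of Gaussians.
We use this representation with the opposite sign of the index, which is
allowed since $K_a=K_{-a}$. The centres of the Gaussians are then distributed
with precisely the real Laguerre weight $x^a\e^{-x}$. Expanding the
polynomials around these centres proves eq.~(\ref{main}) for all $a$ at once.
All sums are finite, and no generating function, summation formula for the
kernel, contour integral or induction is needed. The intermediate identity
(\ref{taylor}) expresses an area integral through derivatives on a half-line.
Identities of this type are known for other weights, notably from the work of
Aikawa, Hayashi and Saitoh on sectors \cite{AHS}. For a probabilistic view of
the Hermite case see \cite{L}.

The two weights are defined in section \ref{model}. Section \ref{OP} contains
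the proof of eq.~(\ref{main}), the solution at finite $N$, and the obstruction
for the Gaussian weight. Sections \ref{weak} and \ref{strong} complete the
solution by deriving the two large-$N$ limits at the origin, which are known
for the Bessel weight (see \cite{O} and the overview in \cite{BN}). There we
also show that the correction of the weight does not disappear at large $N$.
We conclude in section \ref{con}.

\section{The model}\label{model}

Let $a>-1$ be real and $0\le\tau<1$, and let $d^2z$ denote Lebesgue measure.
For a weight $w$ we consider $N$ complex eigenvalues with partition function
\begin{equation}
{\cal Z}=\int\prod_{j=1}^N d^2z_j\,w(z_j)\ \prod_{i<j}|z_i^2-z_j^2|^2\ .
\label{Z}
\end{equation}
The correlation function $\rho_N(z_1,\dots,z_n)$ is $N!/(N-n)!$ times the
marginal probability density of $n$ eigenvalues. The Gaussian weight of
\cite{A} is
\begin{equation}
w_G(z)=|z|^{2a+1}\exp\big[-\kappa(|z|^2-\tau\re z^2)\big]\ ,\qquad
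\kappa\equiv\frac{N}{1-\tau^2}\ .
\label{wG}
\end{equation}
We normalize the Bessel weight of \cite{O} as
\begin{equation}
w_K(z)=\sqrt{\frac{2\kappa}{\pi}}\,|z|^{2a+2}K_a(\kappa|z|^2)\,
\e^{\kappa\tau\re z^2}=R_a(\kappa|z|^2)\,w_G(z)\ ,\qquad
R_a(y)\equiv\frac{K_a(y)}{K_{1/2}(y)}\ ,
\label{wK}
\end{equation}
where $K_{\pm1/2}(y)=\sqrt{\pi/(2y)}\,\e^{-y}$. In particular $w_K=w_G$ at
$a=\pm\frac12$. The bracket in eq.~(\ref{main}) is the average over one
variable $z$ with probability density proportional to $w_K$.

The Bessel function enters the proof only through its integral representation
\cite[3.471.9]{GR},
\begin{equation}
\int_0^\infty dx\,x^{a-1}\e^{-Ax-B/x}=2\,(B/A)^{a/2}K_a(2\sqrt{AB})\ ,
\qquad A,B>0\ .
\label{Kint}
\end{equation}
About the Laguerre polynomials we need their defining orthogonality on the
half-line and their derivative \cite[\S5.1]{Sz}. For $b>-1$,
\begin{equation}
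\int_0^\infty dx\,x^b\e^{-x}L_k^b(x)L_l^b(x)
=\delta_{kl}\frac{\Gamma(b+1+k)}{k!}\ ,\qquad
\frac{d}{dx}L_k^b=-L_{k-1}^{b+1}\ ,
\label{real}
\end{equation}
where polynomials of negative degree are zero.

\section{The solution from orthogonal polynomials}\label{OP}

We now prove eq.~(\ref{main}) for $w_K$. Let $0<\tau<1$ and put
$c\equiv\tau^{-2}-1>0$. Take a random variable $X>0$ with density
$x^a\e^{-x}/\Gamma(a+1)$ and an independent complex Gaussian $Y$ with density
$\e^{-|y|^2}/\pi$, and define
\begin{equation}
Z\equiv X+\sqrt{cX}\;Y\ .
\label{mix}
\end{equation}
Given $X=x$, this is a circular Gaussian with centre $x$ and variance $cx$.
Its density is therefore
\begin{equation}
p(Z)=\int_0^\infty dx\,\frac{x^a\e^{-x}}{\Gamma(a+1)}\,
\frac{\e^{-|Z-x|^2/(cx)}}{\pi cx}
=\frac{2\,(\tau|Z|)^a}{\pi c\,\Gamma(a+1)}\,
K_a\Big(\frac{2\tau|Z|}{1-\tau^2}\Big)\,\e^{2\re Z/c}\ ,
\label{p}
\end{equation}
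where we have expanded the square and used eq.~(\ref{Kint}) with
$A=1+1/c=1/(1-\tau^2)$ and $B=|Z|^2/c$. The map $z\mapsto Z=Nz^2/(2\tau)$ is
two-to-one with Jacobian $N^2|z|^2/\tau^2$, and eq.~(\ref{p}) gives
\begin{equation}
\frac{N^2|z|^2}{2\tau^2}\,p\Big(\frac{Nz^2}{2\tau}\Big)=\frac{w_K(z)}{f}\ ,
\qquad f\equiv\frac{2^a\,\Gamma(a+1)\sqrt{2\pi N(1-\tau^2)}}{N^{a+2}}\ .
\label{f}
\end{equation}
Hence $f=\int d^2z\,w_K$, and the argument $Nz^2/(2\tau)$ in eq.~(\ref{main})
has the same distribution as (\ref{mix}).

Next we expand two polynomials $g$ and $h$ around $X$. Since
$\langle Y^iY^{*j}\rangle=j!\,\delta_{ij}$, only terms of equal order survive:
\begin{equation}
\big\langle g(Z)\,h(Z)^*\big\rangle
=\sum_{j\ge0}\frac{c^j}{j!}\int_0^\infty dx\,
\frac{x^{a+j}\e^{-x}}{\Gamma(a+1)}\;g^{(j)}(x)\,h^{(j)}(x)^*\ .
\label{taylor}
\end{equation}
The sum is finite, and $X$ and $Y$ have moments of all positive orders, so no
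question of convergence arises.

Finally we choose $g=L_k^a$ and $h=L_l^a$. Their $j$-th derivatives are
$(-1)^jL_{k-j}^{a+j}$ and $(-1)^jL_{l-j}^{a+j}$, and the $j$-th integral
carries exactly their weight $x^{a+j}\e^{-x}$. By eq.~(\ref{real}) and the
binomial theorem,
\begin{equation}
\big\langle L_k^a(Z)L_l^a(Z^*)\big\rangle
=\delta_{kl}\,\frac{\Gamma(a+1+k)}{\Gamma(a+1)}
\sum_{j=0}^k\frac{c^j}{j!\,(k-j)!}
=\delta_{kl}\,\frac{\Gamma(a+1+k)}{\Gamma(a+1)\,k!}\,(1+c)^k\ .
\label{done}
\end{equation}
As $1+c=\tau^{-2}$, this is eq.~(\ref{main}), and the proof is complete.

\medskip
The even orthonormal polynomials of $w_K$ are thus
\begin{equation}
P_k(z)=\left(\frac{\Gamma(a+1)\,k!}{f\,\Gamma(a+1+k)}\right)^{1/2}
(-\tau)^kL_k^a\Big(\frac{Nz^2}{2\tau}\Big)\ .
\label{P}
\end{equation}
Their coefficients are continuous at $\tau=0$, where the $P_k$ become monomials
and remain orthonormal by dominated convergence. At the other end, $\tau\to1$,
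we have $c\to0$ and $Z\to X$, which is the chGUE weight.

For any positive weight $w$ with finite moments and even orthonormal
polynomials $P_k$ of degree $2k$, the standard determinant formula
\cite{Mehta} for the model (\ref{Z}) reads
\begin{equation}
\rho_N(z_1,\dots,z_n)=\prod_{l=1}^nw(z_l)\,
\det_{1\le i,j\le n}\big[\Lambda_N(z_i,z_j^*)\big]\ ,\qquad
\Lambda_N(z_1,z_2^*)\equiv\sum_{k=0}^{N-1}P_k(z_1)P_k(z_2)^*\ .
\label{det}
\end{equation}
All correlation functions of $w_K$ at finite $N$ are therefore given by
\begin{equation}
\Lambda_N(z_1,z_2^*)=\frac{\Gamma(a+1)}{f}\sum_{k=0}^{N-1}
\frac{k!\,\tau^{2k}}{\Gamma(a+1+k)}\,
L_k^a\Big(\frac{Nz_1^2}{2\tau}\Big)L_k^a\Big(\frac{Nz_2^{*2}}{2\tau}\Big)\ .
\label{kernel}
\end{equation}
This is eq.~(3.16) of \cite{A} with the corrected weight and normalization.

\medskip
Let us show that the correction is necessary for every $0<\tau<1$. In the
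variable $\zeta=\sqrt\kappa\,z$ the weight $w_G$ is proportional to
$|\zeta|^{2a+1}\e^{-|\zeta|^2+\tau\re\zeta^2}$. In polar coordinates its
integral is found to be $\pi F(\tau^2)$, where
\begin{equation}
F(x)=\sum_{j\ge0}F_jx^j\ ,\qquad
F_j=\frac{\Gamma(2j+a+\frac32)}{4^j\,j!^2}\ ,\qquad
(j+1)F_{j+1}=\left(j+a+1+\frac{a^2-\frac14}{4(j+1)}\right)F_j\ .
\end{equation}
The series converges for $|x|<1$. The average $\langle\zeta^2\rangle_G$ with
respect to $w_G$ is real by symmetry, so differentiation in $\tau$ gives
$\langle\zeta^2\rangle_G=2\tau F'(\tau^2)/F(\tau^2)$. Inserting
$L_1^a(Z)=a+1-Z$ and $Z=(1-\tau^2)\zeta^2/(2\tau)$ we obtain
\begin{equation}
\big\langle L_1^a(Z)L_0^a(Z^*)\big\rangle_G
=a+1-(1-\tau^2)\frac{F'(\tau^2)}{F(\tau^2)}
=\frac{\frac14-a^2}{F(\tau^2)}\sum_{j\ge0}\frac{F_j\,\tau^{2j}}{4(j+1)}\ .
\label{fail}
\end{equation}
All $F_j$ are positive, so this vanishes only at $a=\pm\frac12$. The gap in
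\cite{A} is the comparison of coefficients of $u^ku^{*l}$ in eq.~(3.11) there.
That identity is established only for $u$ on the circle
$u+u^*=(1+\tau^{-2})uu^*$, where these monomials are linearly dependent.

\section{The weak non-Hermiticity limit}\label{weak}

We fix $a>-1$, let $N(1-\tau^2)\to\alpha^2$ with $0<\alpha<\infty$, and keep
$\xi=Nz\neq0$ fixed. As in \cite{A} the sum (\ref{kernel}) turns into an
integral, and we supply the bounds that justify this. From eq.~(\ref{wK}),
\begin{equation}
N^{2a+1}w_K(\xi/N)\ \longrightarrow\
|\xi|^{2a+1}R_a(|\xi|^2/\alpha^2)\,\e^{-2(\im\xi)^2/\alpha^2}\ .
\label{wlim}
\end{equation}
We write $\sum_{k=0}^{N-1}=N\int_0^1dt$ with $k=\lfloor Nt\rfloor$. For
$0<t<1$ the explicit form of $L_k^a$ \cite[\S5.1]{Sz} yields
\begin{equation}
\frac{k!}{\Gamma(a+1+k)}L_k^a\Big(\frac{\xi^2}{2\tau N}\Big)
=\sum_{j\ge0}\frac{k(k-1)\cdots(k-j+1)}{N^j}\,
\frac{(-\xi^2/2\tau)^j}{j!\,\Gamma(a+1+j)}
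\ \longrightarrow\ \Big(\frac2t\Big)^{a/2}\frac{J_a(\sqrt{2t}\,\xi)}{\xi^a}\ .
\label{Llim}
\end{equation}
Here and below $y^{-a}J_a(y)$ and $y^{-a}I_a(y)$ denote the even entire
functions given by their power series. The first fraction under the sum lies in
$[0,1]$ and tends to $t^j$. This justifies the termwise limit and bounds the
sum uniformly in $t$ and large $N$.

The remaining factor $N^{-a}\tau^{2k}\,\Gamma(a+1+k)/k!$ tends to
$t^a\e^{-\alpha^2t}$. It is bounded by the integrable function
$C\max(1,t^a)$, because $\Gamma(a+1+k)/k!\le C(k+1)^a$ and $t\le(k+1)/N\le1$.
Dominated convergence and eq.~(\ref{f}) now give
\begin{equation}
N^{-2a-3}\Lambda_N\Big(\frac{\xi_1}N,\frac{\xi_2^*}N\Big)\ \longrightarrow\
\frac1{\sqrt{2\pi\alpha^2}}\int_0^1dt\,\e^{-\alpha^2t}\,
\frac{J_a(\sqrt{2t}\,\xi_1)}{\xi_1^a}
\left(\frac{J_a(\sqrt{2t}\,\xi_2)}{\xi_2^a}\right)^{\!*}.
\label{klim}
\end{equation}
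Together with eqs.~(\ref{det}) and (\ref{wlim}), this shows that
$N^{-2n}\rho_N(\xi_1/N,\dots,\xi_n/N)$ converges to
\begin{equation}
\rho_{\rm weak}=\prod_{l=1}^n\left(\frac{|\xi_l|}{\sqrt{2\pi\alpha^2}}\,
R_a\Big(\frac{|\xi_l|^2}{\alpha^2}\Big)\e^{-\frac{2}{\alpha^2}(\im\xi_l)^2}
\right)\det_{1\le i,j\le n}\left[\int_0^1dt\,\e^{-\alpha^2t}
J_a(\sqrt{2t}\,\xi_i)J_a(\sqrt{2t}\,\xi_j)^*\right].
\label{rhoweak}
\end{equation}
The choice of branch for each $\xi_l^a$ cancels in the determinant. This is
eq.~(4.13) of \cite{A} with the extra factors $R_a$, which equal one at
$a=\pm\frac12$. To recover the chGUE, put $\xi_l=x_l+i\alpha y_l$ with $x_l>0$
and let $\alpha\to0$. Since $R_a\to1$ at infinity,
$\alpha^n\rho_{\rm weak}$ tends to
$\prod_l(x_l\e^{-2y_l^2}/\sqrt{2\pi})$ times the determinant of the Bessel
kernel $\int_0^1dt\,J_a(\sqrt{2t}\,x_i)J_a(\sqrt{2t}\,x_j)$.

One may ask whether the formula without $R_a$ still describes the weight $w_G$
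when $a\ne\pm\frac12$. It does not, already for $n=1$. Fix $\xi_0\ne0$, put
$z_0=\xi_0/N$, and let $\lambda_K$ and $\lambda_G$ be the values of
$\Lambda_N(z_0,z_0^*)$ for the two weights. By eq.~(\ref{klim}) the formula in
question is equivalent to $\lambda_G/\lambda_K\to1$. Each $\lambda$ is the
maximum of $|q(z_0)|^2/\int|q|^2w$ over nonzero even polynomials $q$ of degree
less than $2N$. Let $Q(z)=\Lambda_N(z,z_0^*)$ be the kernel (\ref{kernel}), so
that $d\nu_N=|Q|^2w_K\,d^2z/\lambda_K$ is a probability measure. Then, with
$R_a=R_a(\kappa|z|^2)$,
\begin{equation}
\Big(\int R_a^{-1}\,d\nu_N\Big)^{-1}\ \le\ \frac{\lambda_G}{\lambda_K}\ \le\
\int R_a\,d\nu_N\ .
\end{equation}
The lower bound comes from $q=Q$, and the upper one from the Cauchy--Schwarz
inequality applied to $q(z_0)=\int qQ^*w_K$. By eqs.~(\ref{wlim}) and
(\ref{klim}), the density of $\nu_N$ in the variable $\xi$ has a pointwise limit
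that is positive near $\xi_0$. Moreover
$K_a(y)=\int_0^\infty ds\,\e^{-y\cosh s}\cosh(as)$ increases strictly with
$|a|$. For $|a|<\frac12$ we thus have $R_a<1$, and Fatou's lemma applied to
$1-R_a$ gives $\limsup\lambda_G/\lambda_K<1$. For $|a|>\frac12$ the same lemma
applied to $1-R_a^{-1}$ gives $\liminf\lambda_G/\lambda_K>1$.

\section{The strong non-Hermiticity limit}\label{strong}

Here $a>-1$, $\tau\in[0,1)$ and $\xi=\sqrt N z\ne0$ are fixed, and we use the
variable $\zeta=\sqrt\kappa\,z=\xi/\sqrt{1-\tau^2}$. For $w_K$ one could sum
eq.~(\ref{kernel}) with the Hardy--Hille formula, as is done in \cite{A}. The
following argument avoids that formula and covers both weights. As in
\cite{K06} we split off an analytic factor. Up to a constant each weight equals
$m(|\zeta|)\,|E_\tau(\zeta)|^2$, where
\begin{equation}
E_s(\zeta)\equiv\e^{s\zeta^2/2}\ ,\qquad
m_K(r)=r^{2a+2}K_a(r^2)\ ,\qquad m_G(r)=r^{2a+1}\e^{-r^2}\ .
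\end{equation}
The even orthonormal polynomials $p_k(\zeta)$ of $m|E_\tau|^2$ do not depend on
$N$.

Let ${\cal H}$ be the Hilbert space of even entire functions that are square
integrable with weight $m$. By Parseval's identity on circles the monomials
$\zeta^{2k}$ form an orthogonal basis. Their squared norms are
(see \cite[6.561.16]{GR} for the first)
\begin{equation}
h_k^K=\pi\,2^{2k+a}\,k!\,\Gamma(a+1+k)\ ,\qquad
h_k^G=\pi\,\Gamma(2k+a+\tfrac32)\ .
\end{equation}
In both cases $h_k/(4^kk!^2)$ grows at most like a power of $k$. The power
series of $E_s$ in $s$ therefore converges in ${\cal H}$ for $|s|<1$.

Suppose that $g\in{\cal H}$ is orthogonal to all $\zeta^{2k}E_\tau$. The scalar
product $(E_s,g)$ is analytic in $|s|<1$, and it vanishes at $s=\tau$ together
with all its derivatives. So it is identically zero, and its Taylor
coefficients at $s=0$ show that $g=0$. Hence the functions $p_kE_\tau$ form an
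orthonormal basis of ${\cal H}$. Every orthonormal basis gives the same
reproducing kernel, so that
\begin{equation}
E_\tau(\zeta_1)E_\tau(\zeta_2)^*\sum_{k\ge0}p_k(\zeta_1)p_k(\zeta_2)^*
=\sum_{k\ge0}\frac{(\zeta_1\zeta_2^*)^{2k}}{h_k}\ .
\end{equation}
We insert this into eq.~(\ref{det}) and use $d^2\zeta=d^2\xi/(1-\tau^2)$. The
limits of $N^{-n}\rho_N(\xi_1/\sqrt N,\dots,\xi_n/\sqrt N)$ for the two weights
are
\begin{align}
\rho^K_{\rm strong}&=\prod_{l=1}^n
\frac{|\zeta_l|^{2a+2}K_a(|\zeta_l|^2)}{\pi(1-\tau^2)}\
\det_{1\le i,j\le n}\left[
\frac{I_a(\zeta_i\zeta_j^*)}{(\zeta_i\zeta_j^*)^a}\right],
\label{strongK}\\
\rho^G_{\rm strong}&=\prod_{l=1}^n
\frac{|\zeta_l|^{2a+1}\e^{-|\zeta_l|^2}}{\pi(1-\tau^2)}\
\det_{1\le i,j\le n}\left[
\sum_{k\ge0}\frac{(\zeta_i\zeta_j^*)^{2k}}{\Gamma(2k+a+\frac32)}\right].
\label{strongG}
\end{align}
The second kernel is of the Mittag-Leffler type familiar from the insertion of
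a point charge \cite{AKS}.

Eq.~(5.5) of \cite{A} combines, up to a constant, the prefactor of
eq.~(\ref{strongG}) with the determinant of eq.~(\ref{strongK}). At
$a=\pm\frac12$ all three expressions agree, once the index of the Legendre
function there is read as $a+\frac12$, as in eq.~(4.7) of that paper. For other
$a$ the two kernels are not proportional, since
$h_1^G/h_0^G-h_1^K/h_0^K=a^2-\frac14$.

It remains to connect the two limits. We put $\xi_l=\alpha\zeta_l$ and
$s=\alpha^2t$ in eq.~(\ref{rhoweak}) and let $\alpha\to\infty$. Weber's
integral \cite[6.633.2]{GR} states that for $u,v>0$
\begin{equation}
\int_0^\infty ds\,\e^{-s}\,\frac{J_a(\sqrt{2s}\,u)}{u^a}\,
\frac{J_a(\sqrt{2s}\,v)}{v^a}=\e^{-(u^2+v^2)/2}\,\frac{I_a(uv)}{(uv)^a}\ ,
\end{equation}
and both sides are entire in $u$ and $v$. The exponential factors cancel
because $|\zeta|^2=\re\zeta^2+2(\im\zeta)^2$, and
$\alpha^{2n}\rho_{\rm weak}$ tends to $(1-\tau^2)^n\rho^K_{\rm strong}$.

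\section{Conclusions}\label{con}

For the Bessel weight, with $a>-1$ and $0<\tau<1$, the orthogonality of the
Laguerre polynomials in the plane has a simple origin. The planar scalar
product is a positive combination of real scalar products of derivatives,
eq.~(\ref{taylor}), and the Laguerre polynomials are orthogonal in each term
separately. The factor $\tau^{-2k}$ in the norms is a binomial sum. The
original Gaussian weight is covered at $a=\pm\frac12$, and eq.~(\ref{fail})
rules out every other value. For those other values we have found its strong
limit, but we have not determined its weak limit.

Apart from the norms, the argument used only the rotational invariance of $Y$
and the orthogonality of the derivatives. Let $X$ be distributed with a
Hermite, Laguerre or Jacobi weight $\omega$, and put $\sigma(x)=1$, $x$ or
$1-x^2$, respectively. The $j$-th derivatives of the corresponding polynomials
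are orthogonal with weight $\sigma^j\omega$ \cite{Sz}. The same Taylor
expansion therefore shows that these polynomials are orthogonal for the
distribution of $X+\sqrt{\sigma(X)}\,Y$, whenever $Y$ is independent of $X$, is
rotationally invariant and has finite moments. For Gaussian $X$ and $Y$ this is
the planar Hermite orthogonality of \cite{EM,PdF}.

\end{document}
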